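# Limits of renewable variable selection for quantile regression with streaming data sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Yu (2022, Neurocomputing) proposed a renewable SCAD-penalized quantile regression, tuned by an online BIC, as a method that needs no limit on the number of batches. We determine exactly how many batches it tolerates. There are $b$ batches of size $n$, with $b$ at most polynomial in $n$ and $N=nb$. The covariates are bounded and fixed in number, the irrelevant ones are uncorrelated after adjustment for the relevant ones, and the errors are independent of the covariates and have all moments. Under further regularity conditions, the procedure has the oracle property if and only if $b=o(N^\kappa\ln N)$, for an explicit constant $\kappa$. Above this threshold it selects every irrelevant variable, and at the threshold we find the limiting selection probability. For normal errors the restriction binds at quantile levels below about 0.21 or above about 0.79. We also prove a lower bound that holds for any penalty and tuning rule, provided the signs of a batch's responses are discarded whenever the estimate is the zero vector. If such a procedure has false selection rate $\alpha$, with $\alpha$ small and $\alpha b\ge1$, the smallest detectable squared coefficient has order at least $1/\{N\alpha\ln(1/\alpha)\}$, compared with $\ln(1/\alpha)/N$ for pooled data. This order is attained in the location model.

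*Keywords:* Quantile regression; Streaming data; Variable selection; Bayesian information criterion; Lower bound

## 1. Introduction

When data arrive in batches and cannot be kept, a fitted model must be updated from the newest batch and a summary of the earlier ones. A basic question is how many updates can be made before the result stops behaving like a fit to the pooled data. Throughout, the stream consists of $b$ batches $D_1,\dots,D_b$, each containing $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. We write $N_j=nj$ and $N=N_b$.

The estimating equation method of [17] was justified for $b=O(n^c)$ with $c<1/3$, and [14] removed this condition for generalized linear models. For the quantile regression (QR) model

$$Y=X^\top\beta_0+\varepsilon,\qquad P(\varepsilon\le0\mid X)=\tau, \tag{1.1}$$

[1] used blocks of rapidly growing size, and [21] assumed $b=o(\sqrt N)$. Jiang and Yu [9] combined renewable updating with the convolution smoothing of [5]. They selected variables with the SCAD penalty [3] and an online Bayesian information criterion (BIC), and presented their methods as unrestricted in $b$.

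The oracle theorem of [9], like that of [15] for generalized linear models, concerns regularization parameters with prescribed rates. It does not cover the parameters that the online BIC chooses. The theory of the pooled BIC [12,20] does not cover them either, because in a stream each selection changes the information available to all later selections.

Recent work shows that the historical score matters in penalized updating. The online lasso for QR in [23] omits it and was analysed for $b=o(\ln N)$. The methods of [6,22] store it and avoid that restriction. Closest to this paper, [7] gave an example in which a lasso recursion loses its true support, and [25] showed that hard thresholding at every step can exclude a relevant variable permanently. These two results concern particular recursions with prescribed tuning. To our knowledge, neither a necessary and sufficient batch condition for the online BIC nor a sharp detection bound of the kind given below has been obtained.

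This paper makes two contributions.

(1) Under conditions C1–C3 below, we show that the BIC-tuned procedure of [9] is selection consistent exactly when $b=o(N^\kappa\ln N)$, where

$$\kappa=\frac{2f(0)\,E\rho_\tau(\varepsilon)}{\tau(1-\tau)}. \tag{1.2}$$

Here $f$ is the error density and $\rho_\tau(u)=u\{\tau-I(u<0)\}$. Above the threshold the full model is selected. At the threshold we give the limiting selection probability as an explicit series.

(2) The procedure discards the signs of the responses whenever its estimate is the zero vector. For all procedures with this property, we bound the smallest detectable coefficient from below in terms of the false selection rate. The bound is sharp up to constants in the location model. It shows that a better penalty or criterion cannot substitute for storing more information, as is done in [6,22].

**Table 1.** Conditions on the number of batches.

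| Reference | Method | Condition | Status |
|---|---|---|---|
| [17] | Estimating equations | $b=O(n^c)$, $c<1/3$ | Sufficient |
| [21] | QR | $b=o(\sqrt N)$ | Sufficient |
| [23] | Lasso QR | $b=o(\ln N)$ | Sufficient |
| [9] | SCAD QR, prescribed tuning | None stated | |
| This paper | SCAD QR, online BIC of [9] | $b=o(N^\kappa\ln N)$ | Necessary and sufficient under C1–C3 |

Section 2 treats the online BIC, and Section 3 treats arbitrary tuning. Section 4 evaluates the threshold for normal errors, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. Renewable variable selection with the online BIC

### 2.1. The procedure

Let $K_h(u)=K(u/h)/h$ for a kernel $K$. The smoothed loss of batch $j$ is

$$S_j(\beta)=\sum_{i\in D_j}(\rho_\tau*K_{h_j})(Y_i-X_i^\top\beta).$$

Its gradient is denoted by $U_j(\beta)$, and its Hessian is $J_j(\beta)=\sum_{i\in D_j}X_iX_i^\top K_{h_j}(Y_i-X_i^\top\beta)$. The SCAD penalty is given by $p_\lambda(0)=0$ and $p_\lambda'(u)=\min\{\lambda,(a\lambda-u)_+/(a-1)\}$, with $a>2$ fixed.

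Start from $\tilde\beta_0=0$, $\tilde J_0=0$ and $G_0=0$. At batch $j$, form

$$F_j(\beta)=\tfrac12(\beta-\tilde\beta_{j-1})^\top\tilde J_{j-1}(\beta-\tilde\beta_{j-1})-G_{j-1}^\top(\beta-\tilde\beta_{j-1})+S_j(\beta). \tag{2.1}$$

For each $\lambda$ in a grid $\Lambda$, let $\tilde\beta_{j,\lambda}$ be a global minimizer of $F_j(\beta)+N_j\sum_kp_\lambda(|\beta_k|)$. Choose $\lambda_j\in\Lambda$ to minimize

$$\mathrm{BIC}_j(\lambda)=\ln\{F_j(\tilde\beta_{j,\lambda})/N_j\}+\|\tilde\beta_{j,\lambda}\|_0\,\frac{\ln N_j}{N_j}. \tag{2.2}$$

Then put $\tilde\beta_j=\tilde\beta_{j,\lambda_j}$ and

$$\tilde J_j=\tilde J_{j-1}+J_j(\tilde\beta_j),\qquad G_{j,k}=N_j\,p'_{\lambda_j}(|\tilde\beta_{j,k}|)\operatorname{sign}(\tilde\beta_{j,k}), \tag{2.3}$$

with $\operatorname{sign}(0)=0$. Ties and undefined steps are resolved by any measurable rule based on the data seen so far.

This is the estimator defined by (3.7) and (3.8) of [9], which Algorithm 3 there is designed to compute. The batch loss is a sum, as the estimating equation (3.6) of [9] requires.

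### 2.2. Large sample properties

Limits are taken as $n\to\infty$, with $p$, $\beta_0$ and the distribution fixed. We use the following conditions.

**C1.** For some constant $C_0$, which may be arbitrarily large, $1\le b\le n^{C_0}$. The kernel is Gaussian. The bandwidths are deterministic, with $h_j\ge N_j^{-1/3}$ and $\max_jh_jN_j^{1/4}\to0$. The grid $\Lambda\subset(0,n^{-1/4}]$ is finite and meets every interval $[x,2x]\subset[N^{-1},n^{-1/4}]$.

**C2.** The error $\varepsilon$ is independent of $X$ and has finite moments of all orders. Its density $f$ is Lipschitz, with $f(0)>0$.

**C3.** The vector $X$ is bounded, its first component is 1, and $\Sigma=E(XX^\top)$ is positive definite. Exactly the first $s$ components of $\beta_0$ are nonzero, where $1\le s<p$. For $k>s$, let $R_k$ be the residual of the $k$-th covariate after population least squares regression on the first $s$ covariates. The $R_k$ are pairwise uncorrelated.

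**Remark 2.1.** Condition C1 covers the kernel and the bandwidths $h_j=(N_j\ln N_j)^{-1/4}$ used in [9]. The last part of C3 is automatic when there is one irrelevant covariate. It also holds for any fixed number of independent noise covariates.

Define

$$r_n=\Big(\frac{2b}{\pi\kappa N^\kappa\ln N}\Big)^{1/2},\qquad
\Psi_\kappa(r)=\sum_{m=0}^\infty(-r)^m\prod_{l=1}^m\frac{\Gamma\{l(1-\kappa)/2+1/2\}}{\Gamma\{l(1-\kappa)/2+1\}}\quad(0<\kappa<1).$$

The series is a generalized Mittag-Leffler function of the type introduced in [10].

**Theorem 2.1.** *Under C1–C3, all relevant variables are selected with probability tending to one, and the following hold.*

*(i) If $r_n\to0$, then $P(\tilde\beta_{b,k}=0\text{ for all }k>s)\to1$ and*

$$\sqrt N\,(\tilde\beta_b-\beta_0)_{(1)}\xrightarrow{L}\mathcal N\big(0,\ \tau(1-\tau)f(0)^{-2}\Sigma_{(11)}^{-1}\big),$$

*where the subscripts refer to the first $s$ coordinates.*

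*(ii) If $r_n\to r\in(0,\infty)$, then $\kappa<1$ and, for each $k>s$,*

$$P(\tilde\beta_{b,k}=0)\to\Psi_\kappa(r)\le\frac1{1+r}.$$

*(iii) If $r_n\to\infty$, then $P(\tilde\beta_{b,k}\ne0\text{ for all }k)\to1$.*

*Hence selection consistency and the oracle property each hold if and only if $b=o(N^\kappa\ln N)$.*

For $\kappa\ge1$ the condition always holds under C1. For $\kappa<1$ it is equivalent to

$$b=o\big\{(n^\kappa\ln n)^{1/(1-\kappa)}\big\}.$$

The case $b=1$ shows that the pooled procedure has the oracle property for every $\kappa$, so the failure is caused by updating.

**Remark 2.2.** The proof makes the following picture precise. The function $F_j$ omits the accumulated loss, so (2.2) measures an improvement in fit against the loss of one batch. An irrelevant variable therefore enters when its standardized batch score exceeds $(\kappa\ln N_j)^{1/2}$ in absolute value. While it stays selected, (2.3) preserves its score, which performs a random walk. When it is dropped, its score is erased. This is a sticky random walk, in the spirit of [8]. The entry probability has order $(N^\kappa\ln N)^{-1/2}$, and an excursion survives $m$ batches with probability of order $m^{-1/2}$. Summing over entry times gives the order of $r_n$.

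## 3. Renewable variable selection with arbitrary tuning

### 3.1. Forgetful procedures

One may try to avoid Theorem 2.1(iii) by changing the criterion. To see what this can achieve, consider any possibly randomized rules that map a memory $\mathcal M_{j-1}$ and the batch $D_j$ to an estimate $\tilde\beta_j$ and a new memory $\mathcal M_j$. The memory may have any size.

Call the procedure *forgetful* if, on the event $\tilde\beta_j=0$, the memory $\mathcal M_j$ is a prescribed function of $\mathcal M_{j-1}$, the pairs $(X_i,|Y_i|)_{i\in D_j}$ and the external randomness. When $\tilde\beta_j\ne0$, it may keep the entire batch.

The recursion (2.1) and (2.3) is forgetful, with $\mathcal M_j=(\tilde\beta_j,\tilde J_j,G_j)$. Indeed, if $\tilde\beta_j=0$, then $G_j=0$, and $J_j(0)$ depends on the responses only through $|Y_i|$. This remains true for any penalty, any even kernel and any tuning rule based on $\mathcal M_{j-1}$ and $D_j$. At $\tau=1/2$ it remains true if the accumulated loss is stored as well.

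### 3.2. The smallest detectable coefficient

Let $X$ be bounded, with $\Sigma$ positive definite. Let $f$ be as in C2, with distribution function $F_\varepsilon$ and $F_\varepsilon(0)=\tau$. Fix a smooth odd function $\psi$, supported in an interval on which $f\ge f(0)/2$, such that $\int_0^\infty\psi>0$. For small $\|\beta\|$, let $P_\beta$ have conditional density

$$f_\beta(y\mid x)=f(y)+t_\beta(x)\psi(y),\qquad t_\beta(x)=\frac{F_\varepsilon(x^\top\beta)-\tau}{\int_{x^\top\beta}^\infty\psi}. \tag{3.1}$$

Integration shows that the conditional $\tau$-quantile is $x^\top\beta$. Thus (3.1) is a smooth submodel of (1.1). Define

$$\Delta=\frac{\ln\{1+(\alpha b)^{-1/2}\}}{\sqrt{n\ln(1/\alpha)}}.$$

**Theorem 3.1.** *There are positive constants $\alpha_0$, $\epsilon_0$ and $C_1$, depending only on the model, such that the following hold for all $n$, $b$ and $e^{-n}\le\alpha\le\alpha_0$.*

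*(i) Suppose that a forgetful procedure satisfies*

$$\frac1b\sum_{j=1}^bP_0(\tilde\beta_j\ne0)\le\alpha. \tag{3.2}$$

*Then $P_\beta(\tilde\beta_b\ne0)\le P_0(\tilde\beta_b\ne0)+1/4$ whenever $\|\beta\|\le\epsilon_0\Delta$. If also $P_0(\tilde\beta_b\ne0)\le1/4$, then*

$$\sup_{\|\beta\|\le\epsilon_0\Delta}E_\beta\|\tilde\beta_b-\beta\|^2\ge\epsilon_0^2\Delta^2/2 .$$

*(ii) In the location model, with $p=1$ and $X\equiv1$, some forgetful procedure satisfies (3.2) and $P_0(\tilde\beta_b\ne0)\le1/8$, and has $P(\tilde\beta_b\ne0)\ge7/8$ under every law with $|P(Y\le0)-\tau|\ge C_1\Delta$.*

In the location model $|P_\beta(Y\le0)-\tau|\asymp|\beta|$, so the two parts match up to constants.

**Remark 3.1.** A procedure that stores the score $\sum_iX_i\{\tau-I(Y_i\le0)\}$ can threshold it so that the false selection probability is at most $\alpha$ at every batch. Each summand has mean $f(0)\Sigma\beta+O(\|\beta\|^2)$. By Hoeffding's inequality, this procedure detects small coefficients with $\|\beta\|^2\ge C\ln(1/\alpha)/N$. In contrast,

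$$\Delta^2\asymp\frac1{N\alpha\ln(1/\alpha)}\qquad\text{when }\alpha b\ge1.$$

When $\alpha b\le1$, we have $\Delta\ge(\ln2)\{n\ln(1/\alpha)\}^{-1/2}$. The whole stream is then no more useful for detection than one batch, up to a logarithmic factor.

**Remark 3.2.** Sparse estimators are known to have inflated maximal risk even for pooled data [13]. Theorem 3.1 shows that forgetting changes the cost of detection from logarithmic to nearly linear in $1/\alpha$. The proof treats the procedure as a censored experiment, an idea used in distributed detection [16]. It applies the chain rule for divergence, as do memory lower bounds such as [18,19], but it places no limit on the number of stored bits.

## 4. Numerical illustration

For normal errors centred at their $\tau$-quantile, $\kappa=2\phi\{\Phi^{-1}(\tau)\}^2/\{\tau(1-\tau)\}$, whatever the variance. Table 2 evaluates this formula. No simulation is involved.

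**Table 2.** The threshold for normal errors. Levels $\tau$ and $1-\tau$ give the same values.

| $\tau$ | 0.5 | 0.3 | 0.2 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|---|
| $\kappa$ | 1.27 | 1.15 | 0.98 | 0.68 | 0.45 | 0.14 |
| Critical $b$, up to logarithms | none | none | $n^{48}$ | $n^{2.17}$ | $n^{0.81}$ | $n^{0.17}$ |

The exponent crosses one near $\tau=0.21$. At $\tau=0.05$ the admissible number of batches is already of smaller order than $\sqrt N$.

The selection experiments in [9] use $\tau\in\{0.2,0.5,0.8\}$, $n=400$ and $b\le1000$. Their design is outside C3, but for normal errors these values give $r_n<0.02$. The good performance reported there is therefore in line with Theorem 2.1.

## 5. Discussion

Under C1–C3, the online BIC of [9] has the oracle property exactly when $b=o(N^\kappa\ln N)$. This does not contradict Theorem 3.2 of [9], which assumes rates for the regularization parameters. It shows that the absence of a batch restriction does not extend to the data-driven procedure when $\kappa<1$. Theorem 3.1 shows that a forgetful procedure with a small false selection rate loses power against weak signals, however it is tuned.

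Theorem 2.1 concerns exact minimizers, equal batch sizes and fixed dimension. We have not treated correlated residuals $R_k$, or a fixed batch size with $b\to\infty$. Theorem 3.1 is a worst-case bound near the empty model, so it says nothing about procedures that always report a nonzero intercept.

## Appendix A. Proof of main results

Until the proof of Theorem 3.1, assume C1–C3 and take $n$ large. Put

$$L=\ln N,\quad d=p-s,\quad \Omega=f(0)\Sigma,\quad \mu=E\rho_\tau(\varepsilon),\quad c_j=(\kappa\ln N_j)^{1/2},\quad q_j=2\{1-\Phi(c_j)\}.$$

Then $L\asymp\ln n$ and $c_j\asymp\sqrt L$. The letter $C$ denotes a constant, and $\eta$ denotes a quantity $n^{-\delta}$ with $\delta>0$. Both are uniform in the batch indices and may change between occurrences. In particular, $\eta$ absorbs powers of $L$.

For $k>s$, define the row vector $T_k$ and the number $\gamma_k$ by

$$T_kX=\frac{R_k}{\{\tau(1-\tau)ER_k^2\}^{1/2}},\qquad \gamma_k=f(0)\Big\{\frac{ER_k^2}{\tau(1-\tau)}\Big\}^{1/2}.$$

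Among the last $d$ entries of $T_k$, only entry $k$ is nonzero, and it is positive. By C3,

$$T_k\Omega v=\gamma_kv_k,\qquad \min_{v_1,\dots,v_s}\frac{\kappa}{2\mu}v^\top\Omega v=\sum_{k>s}\gamma_k^2v_k^2. \tag{A.1}$$

Finally, let $\xi_j=-U_j(\beta_0)/\sqrt n$ and $B_j=\{\beta:\|\beta-\beta_0\|\le L/\sqrt{N_j}\}$.

**Lemma 1.** *On an enlarged probability space there are vectors $Z_j=(Z_{j,k})_{k>s}\sim\mathcal N(0,I_d)$, with the pairs $(D_j,Z_j)$ independent over $j$, and an event $\mathcal G$ of probability $1-O(N^{-3})$ on which the following hold. For all $0\le i<j\le b$, $k>s$ and $\beta_m\in B_m$, with sums over $i<m\le j$,*

$$\Big\|\sum\xi_m\Big\|+\Big\|\sum Z_m\Big\|\le C\sqrt{L(j-i)},\qquad \Big|\sum(T_k\xi_m-Z_{m,k})\Big|\le\eta\sqrt{j-i}, \tag{A.2}$$

$$\Big\|\sum\{J_m(\beta_m)-n\Omega\}\Big\|\le\eta n\sqrt{j(j-i)}, \tag{A.3}$$

$$\sum\|U_m(\beta_m)-U_m(\beta_0)-J_m(\beta_m)(\beta_m-\beta_0)\|\le\eta\sqrt{n(j-i)}, \tag{A.4}$$

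$$|S_j(\beta_j)/n-\mu|\le\eta. \tag{A.5}$$

**Proof of Lemma 1.** By a union bound, it suffices to obtain failure probability $O(N^{-5})$ for each pair $(i,j)$.

Since $f$ is Lipschitz and $K$ is even, $\|E\xi_m\|\le C\sqrt n\,h_m^2\le Cm^{-1/2}$. Hoeffding's inequality and the normal tail bound give the first part of (A.2).

For the second part we use Zaitsev's coupling [24], in the form given in [2]. Let $\zeta$ be a sum of independent centred vectors in $\mathbb R^d$, each of norm at most $B$, and let $x>0$. Then $\zeta$ can be coupled with a centred normal vector $\zeta'$ of the same covariance so that

$$P(\|\zeta-\zeta'\|>x)\le C_d\exp\{-x/(C_dB)\}.$$

The vector $(T_k\xi_m)_{k>s}$ is such a sum with $B=C/\sqrt n$, because $ER_k=0$ and $\varepsilon$ is independent of $X$. Its covariance is $\{1+O(h_m)\}I_d$. Couple each batch separately, with $x=CL/\sqrt n$, and standardize the normal vector to obtain $Z_m$. The differences $T_k\xi_m-Z_{m,k}$ are independent over $m$, are centred, have bounded second moments, and exceed $\eta$ in absolute value with probability at most $N^{-10}$. Truncating them at $\eta$ changes their means by $O(N^{-5})$. Hoeffding's inequality completes (A.2).

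Let $\bar K(u)=\sup_{|v|\le1}|K'(u+v)|$, which is bounded and integrable. On $B_m$ we have $|X^\top(\beta-\beta_0)|\le h_m$. Hence $J_m$ is Lipschitz on $B_m$ with constant

$$\omega_m=Ch_m^{-2}\sum_{l\in D_m}\bar K(\varepsilon_l/h_m).$$

The individual terms of $\sum\omega_m/N_m$ are independent, nonnegative and bounded, and $E\omega_m/N_m\le Cn^{1/3}m^{-2/3}$. Bernstein's inequality gives

$$\sum\omega_m/N_m\le Cn^{1/3}\sqrt{j-i}.$$

Multiplying by $L^2$ proves (A.4). Multiplying by $L\sqrt{N_j}$ bounds $\sum\|J_m(\beta_m)-J_m(\beta_0)\|$. Also $EJ_m(\beta_0)=n\{\Omega+O(h_m)\}$, so Bernstein's inequality gives

$$\Big\|\sum\{J_m(\beta_0)-n\Omega\}\Big\|\le C\big\{\sqrt{n(j-i)L}\,N_j^{1/6}+LN_j^{1/3}+n^{3/4}(j-i)\big\}.$$

These two bounds prove (A.3).

Finally, $|\rho_\tau*K_h-\rho_\tau|\le h$ and $\rho_\tau$ is Lipschitz. Thus (A.5) follows from Rosenthal's inequality for $\sum_{l\in D_j}\rho_\tau(\varepsilon_l)$, applied with a sufficiently high moment. ∎

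At batch $j$, use the coordinates $\theta=N_j(\beta-\beta_0)/\sqrt n$, in which $B_j$ has radius $L\sqrt j$. Let $\theta_j$ correspond to $\tilde\beta_j$, and let $\hat\theta_j$ correspond to the unpenalized minimizer of $F_j$. Set $\hat\theta_j=0$ if there is no unique minimizer. Put

$$y_{j,k}=\gamma_k\hat\theta_{j,k},\qquad \mathcal S_j=\{k>s:\tilde\beta_{j,k}\ne0\},\qquad \mathcal S_0=\emptyset.$$

From now on, the variable indices $k$ and $l$ range over $\{s+1,\dots,p\}$.

**Lemma 2.** *There is a constant $H\ge2$ such that, on $\mathcal G$, all relevant variables are selected at every batch and the following hold.*

*(a) If $|y_{j,k}|>Hc_j$, then $k\in\mathcal S_j$. If $|y_{j,k}|<c_j/H$, then $k\notin\mathcal S_j$.*

*(b) If $k\in\mathcal S_j$ and $|y_{j,k}|<c_j-\eta$, then $c_j-\eta\le|y_{j,l}|\le Hc_j$ for some $l\ne k$.*

*(c) If $k\notin\mathcal S_j$ and $|y_{j,k}|>c_j+\eta$, then $c_j/H\le|y_{j,l}|\le Hc_j$ for some $l\ne k$.*

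*(d) If $0\le i<j$ and $k\in\mathcal S_m$ for all $i<m<j$, then*

$$\Big|y_{j,k}-y_{i,k}I(k\in\mathcal S_i)-\sum_{i<m\le j}Z_{m,k}\Big|\le\eta\sqrt{j-i}.$$

**Proof of Lemma 2.** Let $g_j=G_j/\sqrt n$ and $A_j=\tilde J_j/N_j$, with $\theta_0=0$ and $A_0=\Omega$. We argue by induction, assuming that $\|\theta_m\|\le L^{3/4}\sqrt m$ and $\|g_m\|\le L^{3/4}$ for $m<j$.

*Step 1: local form of the criterion.* The function $Q=(N_j/n)(F_j-\min F_j)$ is convex in $\theta$. By (A.3), its Hessian on $B_j$ is $\Omega+O(\eta)$. Its gradient at zero is

$$-(A_{j-1}\theta_{j-1}+g_{j-1}+\xi_j)=O(L^{3/4}\sqrt j).$$

It therefore has a unique minimizer $\hat\theta_j=O(L^{3/4}\sqrt j)$. By convexity, any $\theta$ with $Q(\theta)=O(L^{3/2})$ lies in $B_j$ and satisfies $\|\theta-\hat\theta_j\|\le C\sqrt{Q(\theta)}$. For such $\theta$,

$$Q(\theta)=\tfrac12(\theta-\hat\theta_j)^\top\Omega(\theta-\hat\theta_j)+O(\eta),\qquad\nabla Q(\theta)=\Omega(\theta-\hat\theta_j)+O(\eta). \tag{A.6}$$

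The first two terms of (2.1) are $O(L^2)$ on $B_j$. Hence $\mu_j:=\min F_j/n=\mu+O(\eta)$ by (A.5). Up to an additive constant, $\kappa N_j\mathrm{BIC}_j$ equals

$$\kappa N_j\ln\{1+Q/(N_j\mu_j)\}+c_j^2(\|\beta\|_0-s). \tag{A.7}$$

The first term increases with $Q$ and equals $\kappa Q/\mu+O(\eta)$ when $Q=O(L^{3/2})$.

Put $\bar\lambda=N_j\lambda/\sqrt n$. By homogeneity of SCAD, the penalty added to $Q$ for an irrelevant coordinate is $p_{\bar\lambda}(|\theta_k|)$. The penalty of every coordinate lies in $[0,(a+1)\bar\lambda^2/2]$. For relevant coordinates it is constant on $B_j$, since $\lambda\le n^{-1/4}$.

*Step 2: models on the SCAD path.* Drop the index $j$ from $y$, $c$ and $\mathcal S$. For a set $\mathcal A$ of irrelevant variables, define

$$\mathcal B(\mathcal A)=\sum_{k\notin\mathcal A}y_k^2+c^2|\mathcal A|.$$

Let $M$ be a large constant. Call $\mathcal A$ *separated* if, for some $t\in[1,L^{3/4}]$, we have $|y_k|\le t$ outside $\mathcal A$ and $|y_k|\ge Mt$ on $\mathcal A$. We claim that some $\lambda\in\Lambda$ then gives (A.7) the value $\mathcal B(\mathcal A)+O(\eta)$.

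By C1, choose $\bar\lambda\in[\sqrt M\,t,2\sqrt M\,t]$, and let $\theta$ be the penalized minimizer. The constants $C$ in the rest of this paragraph do not depend on $M$. The bound on the penalty gives $Q(\theta)\le C\bar\lambda^2$, so $\|\theta-\hat\theta_j\|\le C\bar\lambda$. For large $M$ this implies $|\theta_k|>a\bar\lambda$ on $\mathcal A$. Now compare $\theta$ with the vector obtained from $\hat\theta_j$ by setting the irrelevant coordinates outside $\mathcal A$ to zero. This gives $Q(\theta)\le Ct^2$. For $k\notin\mathcal A$, both $|\theta_k|$ and $|\partial_kQ(\theta)|$ are thus at most $Ct<\bar\lambda$, and stationarity forces $\theta_k=0$. The penalty is flat in the other coordinates, so $\theta$ minimizes $Q$ subject to these zeros. The claim follows from (A.1) and (A.6).

For any $t_0\asymp c$, one of the $d+1$ intervals $(t_0M^i,t_0M^{i+1})$, $0\le i\le d$, contains no $|y_k|$. There is therefore a separated set $\mathcal A(t_0)$ with

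$$\{k:|y_k|>M^dt_0\}\subset\mathcal A(t_0)\subset\{k:|y_k|>t_0\}.$$

For $t_0=c/M^d$ we have $\mathcal B(\mathcal A(t_0))\le dc^2$. The selected fit consequently satisfies $Q(\theta_j)\le CL$. Thus $\|\theta_j-\hat\theta_j\|\le C\sqrt L$, the estimate lies in $B_j$, and all relevant variables are selected. By (A.1) and (A.6), its criterion value is at least $\mathcal B(\mathcal S)-\eta$. Hence

$$\mathcal B(\mathcal S)\le\mathcal B(\mathcal A)+\eta\quad\text{for every separated }\mathcal A. \tag{A.8}$$

Stationarity gives $-\nabla Q(\theta_j)=g_j+\sigma_j$. Here $g_j$ is supported on $\mathcal S$, while $\sigma_j$ is supported on the unselected coordinates and satisfies $|\sigma_{j,k}|\le\bar\lambda_j$. By (A.6),

$$g_j+\sigma_j=\Omega(\hat\theta_j-\theta_j)+O(\eta),\qquad\|g_j\|+\|\sigma_j\|\le C\sqrt L. \tag{A.9}$$

*Step 3: parts (a)–(c).* By (A.8), $\mathcal B(\mathcal S)\le dc^2+\eta$. Every $l\notin\mathcal S$ therefore has $|y_l|\le(d+1)c$, which proves the first half of (a).

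Apply $T_k$ to (A.9). For $k\in\mathcal S$, we have $\theta_{j,k}g_{j,k}\ge0$ and $\max(|\theta_{j,k}|,|g_{j,k}|)\ge\bar\lambda_j$. Hence $|y_k|\ge\bar\lambda_j/C-\eta$. For $l\notin\mathcal S$, we obtain $|y_l|\le C\bar\lambda_j+\eta$.

Suppose that some $k\in\mathcal S$ has $|y_k|<c/H$. For large $H$, all unselected $l$ then have $|y_l|\le t_0:=c/(2M^d)$, and $\mathcal A(t_0)\subset\mathcal S\setminus\{k\}$. It follows that $\mathcal B(\mathcal S)-\mathcal B(\mathcal A(t_0))\ge3c^2/4$, contrary to (A.8). This completes (a).

For (b), take $\mathcal A=\mathcal A((d+1)c)$, which is contained in $\mathcal S\setminus\{k\}$. By (A.8), $\sum_{l\in\mathcal S\setminus\mathcal A}(c^2-y_l^2)\le\eta$. Some index in this sum must have $|y_l|\ge c-\eta$. It also has $|y_l|\le M^d(d+1)c\le Hc$.

If the conclusion of (c) fails, then $\mathcal S\cup\{k\}$ is separated with $t=c/H$, by (a). Its value of $\mathcal B$ is smaller than $\mathcal B(\mathcal S)$ by $y_k^2-c^2>\eta$, again contrary to (A.8).

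*Step 4: part (d).* By (2.1) and (2.3), stationarity at batch $m$ reads

$$A_m\theta_m+g_m+\sigma_m=A_{m-1}\theta_{m-1}+g_{m-1}+\xi_m-n^{-1/2}\mathrm{rem}_m,$$

where $\mathrm{rem}_m$ is the remainder in (A.4) at $\tilde\beta_m$. By (A.3), $\|A_{i'}-\Omega\|\le\eta$ and $\|A_{i'}-A_i\|\le2\eta\{(i'-i)/i'\}^{1/2}$ for $0\le i<i'\le j$. Sum over $i<m\le i'$ and use $\|\theta_i\|\le L\sqrt i$ to obtain

$$\Omega(\theta_{i'}-\theta_i)+g_{i'}-g_i+\sum\sigma_m=\sum\xi_m+O\big(\eta\sqrt{i'-i}+\eta\|\theta_{i'}-\theta_i\|\big). \tag{A.10}$$

Let $\Theta=\max_{0\le i<i'\le j}\|\theta_{i'}-\theta_i\|/\sqrt{i'-i}$. If $k$ is selected at all times strictly between $i$ and $i'$, then $T_k\sigma_m=0$ at those times. Applying $T_k$ to (A.10), and using (A.2) and (A.9), gives

$$|\theta_{i',k}-\theta_{i,k}|\le C(\sqrt L+\eta\Theta)\sqrt{i'-i}.$$

For any other interval, cut at the first and last interior times at which $\theta_{m,k}=0$. The same bound follows with $C$ doubled. The first $s$ rows of (A.10) then give this bound for the relevant coordinates. Thus $\Theta\le C(\sqrt L+\eta\Theta)$, and so $\Theta\le C\sqrt L$. Together with (A.9), this closes the induction.

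The error in (A.10) is now $O(\eta\sqrt{i'-i})$. By (A.9),

$$T_k(\Omega\theta_j+g_j+\sigma_j)=y_{j,k}+O(\eta),\qquad T_k(\Omega\theta_i+g_i)=y_{i,k}I(k\in\mathcal S_i)+O(\eta).$$

Applying $T_k$ to (A.10) and using (A.2) proves (d). ∎

From here on, fix one value of $\eta$ for which Lemma 2 holds. Let $W_v$ be a random walk with standard normal steps and $W_0=0$. Put $\chi_m=4^{-m}\binom{2m}{m}$, so that $\chi_m\asymp(m+1)^{-1/2}$ and $\chi_m\sim(\pi m)^{-1/2}$. We use two classical facts, namely Sparre Andersen's formula [4, Section XII.7] and a bound from [11]:

$$P(W_1,\dots,W_m>0)=\chi_m,\qquad P\Big(\min_{v\le m}W_v\ge-x\Big)\le C(1+x)\chi_m\quad(x\ge0). \tag{A.11}$$

**Lemma 3.** *(a) For $x\ge1$ and $0\le m\le b$,*

$$P(W_v\ge-x-\eta\sqrt v\ \text{ for all }v\le m)\le Cx\chi_m.$$

*(b) For either sign, uniformly in $L\le t\le j\le b$,*

$$P\big(W_{v-t+1}>c_v\pm2\eta\sqrt{v-t+1}\ \text{ for all }t\le v\le j\big)=\tfrac12q_t\chi_{j-t}\{1+o(1)\}.$$

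**Proof of Lemma 3.** By the Neyman–Pearson lemma, shifting a standard normal vector by a vector of length $\delta$ changes $\Phi^{-1}\{P(E)\}$ by at most $\delta$, for any event $E$. If $\delta=o(L^{-1/2})$, a probability of at least $N^{-C}$ therefore changes by a factor $1+o(1)$.

The increments of $\eta\sqrt v$ have Euclidean norm $O(\eta\sqrt L)$. Those of $c_v-c_t$, for $v\ge t\ge L$, have norm $O(1/L)$, because $c_v-c_{v-1}\le C/(v\sqrt L)$. We may thus remove both perturbations of the boundary. Part (a) then follows from (A.11).

For (b), put $m=j-t$. It remains to evaluate

$$\int_0^\infty\phi(c_t+x)\,P(W_1,\dots,W_m>-x)\,dx.$$

The case $m=0$ is immediate. For $m\ge1$, write $\min_{1\le v\le m}W_v=W_1+W'$, where $W'$ is independent of $W_1$ and distributed as $\min_{0\le v\le m-1}W_v$. The density of this sum at $-x\le0$ is

$$E\phi(x+W')=\int_0^\infty u\phi(u)P(|x+W'|\le u)\,du\le C(1+x)\chi_m.$$

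Hence $P(W_1,\dots,W_m>-x)=\chi_m\{1+O(x+x^2)\}$. The integral is $\frac12q_t\chi_m\{1+O(1/c_t)\}$. ∎

**Lemma 4.** *Let $u_{j,k}=P(k\notin\mathcal S_j)$ and $V_{j,k}=\sum_{t=1}^jq_t\chi_{j-t}u_{t-1,k}$. Then*

$$\max_{k>s}\max_{j\le b}|u_{j,k}+V_{j,k}-1|\to0.$$

**Proof of Lemma 4.** Put $\ell=n^{\kappa/(16H^2)}$, which exceeds every power of $L$. We use three definitions.

- Variable $k$ *jumps* at $t$ if $|Z_{t,k}|\ge c_t/(2H)$. This has probability at most $2\ell^{-2}$. In particular, $q_t\le2\ell^{-2}$.
- Time $t$ is *crowded* if some $l\in\mathcal S_t$ has $|y_{t,l}|\le\ell$. Let $z_t$ be the probability of this event.
- A *run* of $k$ is a maximal time interval on which $k$ is selected and $y_{\cdot,k}$ has constant sign.

All implications below are on $\mathcal G$. Probabilities of events involving the $Z_m$ are computed without conditioning on $\mathcal G$.

If a run of $k$ starts at $t$, then Lemma 2(a,d) gives $c_t/H\le|y_{t,k}|\le|Z_{t,k}|+\eta\le L$. In particular, $k$ jumps at $t$. Suppose that the run is positive. By Lemma 2(d), at every time $v'$ in the run we have the *forward constraint*

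$$\sum_{t<m\le v'}Z_{m,k}\ge-L-\eta\sqrt{v'-t}.$$

If the run contains $[t,v)$ and $|y_{v,k}|\le x$, we also have the *backward constraint*

$$-\sum_{v'<m\le v}Z_{m,k}\ge-x-\eta\sqrt{v-v'}\qquad(t\le v'<v).$$

Negative runs satisfy the reflected constraints. Impose the forward constraint on the first half of $(t,v]$ and the backward constraint on the second half. They then involve disjoint increments, all independent of the history up to $t$. By Lemma 3(a), for $x\ge1$ their joint probability is at most

$$\frac{CLx}{v-t+1}. \tag{A.12}$$

We also use the following bound, obtained by splitting the sum at its midpoint:

$$\sum_{v=t}^j\frac{\chi_{j-v}}{v-t+1}\le CL\chi_{j-t}. \tag{A.13}$$

*Step 1: irregular starts.* Call the start of a run of $k$ at $t$ *regular* if $k\notin\mathcal S_{t-1}$, time $t-1$ is not crowded, and $|Z_{t,k}|\ge c_t-2\eta$. Let $e_t$ and $\iota_t$ be the expected numbers of all starts and of irregular starts at $t$, summed over variables. Put $\bar u_t=\sum_ku_{t,k}$ and $\bar V_j=\sum_kV_{j,k}$.

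Consider an irregular start for which $t-1$ is not crowded. A sign change of a selected variable would make $t-1$ crowded. Thus $k\notin\mathcal S_{t-1}$ and $|y_{t,k}|<c_t-\eta$. Lemma 2(b) supplies $l\ne k$ with $c_t-\eta\le|y_{t,l}|\le Hc_t$. This $l$ is not in $\mathcal S_{t-1}$, since otherwise $t-1$ would be crowded. Hence $|Z_{t,l}|\ge c_t-2\eta$.

Every start of $k$ requires a jump of $k$. By independence,

$$\iota_t\le C\ell^{-2}(z_{t-1}+q_t\bar u_{t-1})+O(N^{-3}),\qquad e_t\le Cq_t\bar u_{t-1}+\iota_t.$$

Moreover, (A.12) with $x=\ell$ gives

$$z_v\le CL\ell\sum_{t\le v}\frac{e_t}{v-t+1}+O(N^{-3}).$$

Write $\langle x\rangle=\sum_{t=1}^jx_t\chi_{j-t}$. By (A.13) and $\chi_{m-1}\le2\chi_m$,

$$\langle z\rangle\le CL^2\ell\langle e\rangle+O(N^{-2}),\qquad\langle\iota\rangle\le C\ell^{-2}(\langle z\rangle+\bar V_j)+O(N^{-2}),\qquad\langle e\rangle\le C\bar V_j+\langle\iota\rangle.$$

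Since $L^2/\ell\to0$, these inequalities imply

$$\langle\iota\rangle+\ell^{-2}\langle z\rangle\le CL^2\ell^{-1}\bar V_j+O(N^{-2}). \tag{A.14}$$

By the forward constraint, the probability that $j$ belongs to a run with an irregular start is at most $CL\langle\iota\rangle+O(N^{-3})=o(1+\bar V_j)$.

*Step 2: regular starts.* Fix $k$ and $t\le j$. Let $O_t$ be the event that $k\notin\mathcal S_{t-1}$ and $t-1$ is not crowded. Then

$$u_{t-1,k}-z_{t-1}\le P(O_t)\le u_{t-1,k}.$$

Let $E_t$ be the event that a positive run of $k$ starts regularly at $t$ and lasts through $j$. Let $E_t^\pm$ be the events in Lemma 3(b) for the walk $\sum_{m=t}^vZ_{m,k}$. They are independent of $O_t$.

On $O_t$, up to a null set, each of $E_t^+\setminus E_t$ and $E_t\setminus E_t^-$ implies that some $v\in[t,j]$ has the following properties.

1. $Z_{t,k}\ge c_t-2\eta$, variable $k$ is selected with $y_{\cdot,k}>0$ on $[t,v)$, and $|y_{v,k}|\le Hc_v$.
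2. $\sum_{v<m\le v'}Z_{m,k}\ge-L-\eta\sqrt{v'-v}$ for all $v<v'\le j$.
3. $c_v/H\le|y_{v,l}|\le Hc_v$ for some $l\ne k$.

For $E_t^+\setminus E_t$, take the first $v\ge t$ with $k\notin\mathcal S_v$. Lemma 2(d) gives $y_{v',k}>c_{v'}+\eta$ on $[t,v]$, so properties 1 and 3 follow from Lemma 2(a,c). Also $\sum_{m=t}^vZ_{m,k}\le Hc_v+\eta\sqrt{v-t+1}$. Subtracting this from the inequalities that define $E_t^+$ gives property 2.

For $E_t\setminus E_t^-$, take a time $v$ at which the inequality in $E_t^-$ fails. Then $0<y_{v,k}<c_v-\eta$, and Lemma 2(b,d) gives all three properties.

By (A.12) and Lemma 3(a), properties 1 and 2 imply an event determined by $(Z_{m,k})_{m\ge t}$ whose probability is at most

$$\frac{Cq_tL^3\chi_{j-v}}{v-t+1}.$$

To handle property 3, put $v_0=\max(t,v-\lfloor\ell\rfloor)$. The probability that $l$ jumps in $[v_0,v]$ is $O(1/\ell)$. If it does not jump, then applying Lemma 2(a,d) backwards in time shows that $l$ is selected on $[v_0-1,v-1]$, with the sign of $y_{v,l}$. If $v_0=t$, this gives $|y_{t-1,l}|\le Hc_v+C\sqrt{L\ell}\le\ell$, contradicting $O_t$. Otherwise $l$ satisfies a backward constraint with $x=L$ over $\lfloor\ell\rfloor$ steps.

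Thus, on $O_t$, property 3 implies an event of probability at most $CL\ell^{-1/2}$ that is determined by $(Z_{m,l})_{m\ge t,\,l\ne k}$. This event, the preceding event for $k$, and $O_t$ are independent. By (A.13), their joint probability, summed over $v$, is at most

$$CL^5\ell^{-1/2}q_t\chi_{j-t}u_{t-1,k}.$$

Lemma 3(b) now gives, uniformly for $t\ge L$,

$$P(E_t)=\tfrac12q_t\chi_{j-t}\big[u_{t-1,k}\{1+o(1)\}+O(z_{t-1})\big]+O(N^{-3}).$$

The same holds for negative runs.

*Step 3: summation.* Variable $k$ is selected at $j$ exactly when $j$ belongs to one of its runs. Times $t<L$ contribute $O(L\ell^{-2})$ both to the probability of a regular start and to $V_{j,k}$. The terms involving $z_{t-1}$ sum to $o(1+\bar V_j)$ by (A.14). Therefore

$$1-u_{j,k}=V_{j,k}+o(1+\bar V_j)$$

uniformly in $j$. Summing over $k$ shows that $\bar V_j$ is uniformly bounded, which proves the lemma. ∎

**Proof of Theorem 2.1.** The assertion about relevant variables is in Lemma 2. Fix $k>s$ and drop it from the notation. By Lemma 4, $u_j+V_j=1+\delta_j$, where $\delta_0=0$ and $\max_j|\delta_j|\to0$.

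We have $\sum_m\chi_mz^m=(1-z)^{-1/2}$ and $(1-z)^{1/2}=1-\sum_{m\ge1}w_mz^m$, where $w_m>0$, $w_1=1/2$ and $\sum w_m=1$. Inverting the convolution that defines $V_j$ gives

$$V_j=q_j(1+\delta_{j-1})+(\tfrac12-q_j)V_{j-1}+\sum_{m\ge2}w_mV_{j-m},\qquad V_j=0\ \ (j\le0).$$

All coefficients are nonnegative. Let $V_j^0$ solve this recursion with every $\delta_j=0$. Induction gives $0\le V_j^0\le1$ and $|V_j-V_j^0|\le V_j^0\max_i|\delta_i|$. Thus $u_b=u_b^0+o(1)$, where $u_j^0=1-V_j^0$ satisfies

$$u_j^0+\sum_{t=1}^jq_t\chi_{j-t}u_{t-1}^0=1. \tag{A.15}$$

Equivalently,

$$u_j^0=(\tfrac12-q_j)u_{j-1}^0+\sum_{m\ge2}w_mu_{j-m}^0,\qquad u_j^0=1\ \ (j\le0).$$

Replace each $q_j$ in the last recursion by $q_b\le q_j$. By induction, the new solution dominates $u_j^0$ and is nonincreasing in $j$. Its version of (A.15), together with $\sum_{m<b}\chi_m=2b\chi_b\ge\sqrt b$, gives

$$u_b^0\le\frac1{1+q_b\sqrt b}. \tag{A.16}$$

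By Mills' ratio, $q_b\sqrt b\sim r_n$. This proves (iii), and shows that selection consistency requires $r_n\to0$.

For (i), (A.15) gives $1-u_b^0\le\sum_tq_t\chi_{b-t}$. If $\kappa<1$, then $q_t\le Cq_b(b/t)^{\kappa/2}$ and the sum is $O(r_n)$. If $\kappa\ge1$, then $q_t\le(nt)^{-1/2}$ and the sum is $O(n^{-1/2})$. Hence $P(\mathcal S_b=\emptyset)\to1$. On $\mathcal G\cap\{\mathcal S_b=\emptyset\}$, the first $s$ rows of (A.10), with $i=0$ and $i'=b$, give

$$f(0)\Sigma_{(11)}\sqrt N(\tilde\beta_b-\beta_0)_{(1)}=b^{-1/2}\sum_{m=1}^b\xi_{m,(1)}+o(1).$$

The normalized sum has mean $O(b^{-1/2}\sum_m\sqrt n\,h_m^2)=o(1)$, and its covariance tends to $\tau(1-\tau)\Sigma_{(11)}$. The Lindeberg theorem completes (i).

For (ii), a positive limit of $r_n$ forces $\kappa<1$ and $b\to\infty$. Iterating (A.15) gives

$$u_b^0=\sum_{m\ge0}(-1)^m\sum_{1\le t_1<\dots<t_m\le b}\ \prod_{i=1}^mq_{t_i}\chi_{t_{i+1}-t_i-1},\qquad t_{m+1}=b+1.$$

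Write the inner sum as an integral by setting $t_i=\lceil bx_i\rceil$. Since $q_{\lceil bx\rceil}/q_b\to x^{-\kappa/2}$, the integrand converges to

$$r^m\prod_{i=1}^m\frac{x_i^{-\kappa/2}}{\sqrt{\pi(x_{i+1}-x_i)}},\qquad0<x_1<\dots<x_m<x_{m+1}=1,$$

and it is bounded by $C^m$ times this function. Successive beta integrals show that the integral of this function is

$$r^m\prod_{l=1}^m\frac{\Gamma\{l(1-\kappa)/2+1/2\}}{\Gamma\{l(1-\kappa)/2+1\}}.$$

The gamma ratios tend to zero as $l\to\infty$, so the bounds are summable over $m$. Dominated convergence gives $u_b^0\to\Psi_\kappa(r)$, and (A.16) gives $\Psi_\kappa(r)\le1/(1+r)$. ∎

**Proof of Theorem 3.1.** Put $\ell_\alpha=\ln(1/\alpha)$ and $x=\ln\{1+(\alpha b)^{-1/2}\}$. For small $\alpha_0$, we have $1\le\ell_\alpha\le n$ and $x\le\ell_\alpha$.

(i) Let $\nu=\sqrt n\|\beta\|$ and $w=\nu\sqrt{\ell_\alpha}\le\epsilon_0x$. Then $\|\beta\|\le\epsilon_0$ and $\nu^2\le\min(w,w^2)$. Since $|t_\beta(X)|\le C\|\beta\|$, the model (3.1) is well defined for small $\epsilon_0$. Since $\psi$ is odd, the law of $(X,|Y|)$ does not depend on $\beta$.

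At batch $j$, record the external randomness, the pairs $(X_i,|Y_i|)$ and the indicator of $E_j=\{\tilde\beta_j\ne0\}$. On $E_j$, also record the whole batch. For a forgetful procedure, these records determine every memory and every estimate. We bound the Kullback–Leibler divergence $\mathrm{KL}(P_0\|P_\beta)$ between the laws of the records.

Use a prime for conditioning, under $P_0$, on the earlier records, the current external randomness and the current pairs $(X_i,|Y_i|)$. The conditional likelihood ratio of the batch is

$$\mathcal L=\prod_{i\in D_j}\{1+t_\beta(X_i)\psi(Y_i)/f(Y_i)\}.$$

Its factors are conditionally independent, have conditional mean one, and equal $1+O(\|\beta\|)$. Let $\varphi(u)=u-1-\ln u$ and $\bar{\mathcal L}=E'(\mathcal L\mid E_j^c)$. The conditional divergence of record $j$ is

$$E'\{I_{E_j}\varphi(\mathcal L)\}+P'(E_j^c)\varphi(\bar{\mathcal L}). \tag{A.17}$$

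Put $\Xi=(e^{|\ln\mathcal L|}-1)^2$, which dominates both $\varphi(\mathcal L)$ and $(\mathcal L-1)^2$. The first term of (A.17) is at most $E'(I_{E_j}\Xi)$.

By Jensen's inequality, the second term is at most $E'\varphi(\mathcal L)\le C\nu^2$. If $P'(E_j)>1/2$, this is at most $2C\nu^2P'(E_j)$. Otherwise, $E'\mathcal L=1$ and the Cauchy–Schwarz inequality give

$$(\bar{\mathcal L}-1)^2\le2E'(I_{E_j}\Xi).$$

In that case, either $\bar{\mathcal L}\ge1/2$ and $\varphi(\bar{\mathcal L})\le2(\bar{\mathcal L}-1)^2$, or $E'(I_{E_j}\Xi)\ge1/8$. Combining the cases, the expectation of (A.17) is at most

$$C(1+\nu^2)E_0(I_{E_j}\Xi)+C\nu^2P_0(E_j).$$

Under $P_0$, the variable $\ln\mathcal L$ is a sum of $n$ independent terms bounded by $C\|\beta\|$, with total mean $O(\nu^2)$. Hoeffding's bounds give $P_0(|\ln\mathcal L|>Cw)\le\alpha^2$ and $E_0\Xi^2\le C\nu^4e^{C\nu^2}$. Therefore

$$E_0(I_{E_j}\Xi)\le(e^{Cw}-1)^2P_0(E_j)+C\alpha\nu^2e^{C\nu^2}.$$

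By the chain rule and (3.2),

$$\mathrm{KL}(P_0\|P_\beta)\le C\alpha b\,w^2e^{Cw}\le C\epsilon_0^2\,\frac{x^2e^{C\epsilon_0x}}{(e^x-1)^2}\le\frac18$$

for small $\epsilon_0$, because $e^x-1\ge xe^{x/2}$. Pinsker's inequality proves the first assertion. If $P_0(\tilde\beta_b\ne0)\le1/4$, then $P_\beta(\tilde\beta_b=0)\ge1/2$ at $\|\beta\|=\epsilon_0\Delta$. This gives the risk bound.

(ii) For each batch let $T=\#\{i:Y_i\le0\}$, which is binomial with success probability $\tau'=P(Y\le0)$. Apply the two randomized one-sided tests of $\tau'=\tau$, each of exact size $\alpha/4$. Call a rejection an alarm, and store only the two alarm counts.

For $j<b$, report a nonzero value exactly when there is an alarm. Put $m=\alpha b/4$. At batch $b$, report a nonzero value exactly when one of the counts is at least $m+4\sqrt m$, and store nothing further. This procedure is forgetful.

Under $P_0$, Chebyshev's inequality bounds the probability of a final nonzero report by $1/8$. That probability is also at most $\alpha b/2$, since at least one alarm is needed. The earlier reports contribute at most $\alpha b/2$ to the sum in (3.2), so (3.2) holds.

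Suppose that $\tau'\ge\tau+C_1\Delta$; the other direction is analogous. The case $\tau'=1$ follows by monotonicity and continuity. Let $\vartheta=\operatorname{logit}\tau'-\operatorname{logit}\tau\ge4C_1\Delta$. Let $\Pi(\vartheta)$ be the probability of an upper alarm, which increases with $\vartheta$.

Stirling's formula gives the standard bound $P_0(T\ge n\tau+y\sqrt n)\ge C^{-1}e^{-Cy^2}$ for $0\le y\le\sqrt n/C$. Hence, for a small constant $\epsilon_1$ and small $\alpha_0$, an upper alarm implies $T\ge n\tau+\epsilon_1\sqrt{n\ell_\alpha}$. Since $E_\vartheta T\le n\tau+n\vartheta/4$,

$$\frac{d}{d\vartheta}\ln\Pi(\vartheta)=E_\vartheta(T\mid\text{alarm})-E_\vartheta T\ge\tfrac12\epsilon_1\sqrt{n\ell_\alpha}\qquad\text{for }0\le\vartheta\le2\epsilon_1\sqrt{\ell_\alpha/n}.$$

First let $x\le\epsilon_1^2\ell_\alpha/16$. Then $32\Delta/\epsilon_1$ lies in this range. For $C_1\ge8/\epsilon_1$, integration gives $\Pi(\vartheta)\ge(\alpha/4)e^{16x}$. The expected alarm count $m'$ therefore satisfies $\sqrt{m'}\ge\sqrt m\,e^{8x}\ge\sqrt m+4$. Hence $m'-3\sqrt{m'}\ge m+4\sqrt m$, and Chebyshev's inequality gives detection with probability at least $8/9$.

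Now let $x>\epsilon_1^2\ell_\alpha/16$. For small $\alpha_0$, we then have $m+4\sqrt m\le1$, so one alarm suffices. The critical value of the test is at most $n\tau+C\sqrt{n\ell_\alpha}$, while $\tau'-\tau\ge C_1\epsilon_1^2\sqrt{\ell_\alpha/n}/16$. For large $C_1$, Hoeffding's inequality gives an alarm in the first batch with probability at least $7/8$. ∎
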